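# Optimal Portfolios from a Randomly Sampled Factor Graphical Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor graphical estimators assume that the idiosyncratic precision matrix of the sampled assets is sparse. Sparsity is more plausible for the whole economy, and it is lost when firms are left out. We study an economy of $N$ firms whose idiosyncratic precision matrix has bounded degree and eigenvalues bounded away from zero and infinity. Each firm enters the sample independently with probability at least $q>0$. For i.i.d. Gaussian returns with a fixed number of pervasive latent factors, we construct a polynomial-time estimator of the precision matrix of the sampled returns that is consistent in spectral norm when the number of periods $T$ exceeds a power of $\log N$. No further condition on the signs, strengths or geometry of the links is needed. If $\omega$ is the entrywise estimation error and the rows of the idiosyncratic covariance matrix are bounded in $\ell_s$, which always holds for some $s<2$, the rate is $\omega^{1-s/2}\sqrt{\log N}$. The resulting portfolios attain the oracle out-of-sample variance when their constraint vectors are known and stay away from the span of the loadings. For $q<1$, $N\ge T$ and large degree $d$, no estimator improves the exponent of the rate by more than $O(1/\log d)$.

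## 1 Introduction

Markowitz portfolio weights are functions of the precision matrix of returns. When there are more assets than time periods, this matrix can be estimated only under structural assumptions. A leading assumption is that each asset is conditionally dependent on few others.

Callot et al. (2021) impose this sparsity on returns. Common factors rule it out, so Lee and Seregina (2020) remove principal components and impose it on the residuals, which gives the Factor Graphical Lasso. Caner et al. (2023) use nodewise regressions on factor residuals. A parallel literature assumes instead that the residual *covariance* matrix is sparse and thresholds it, as in the POET estimator of Fan et al. (2013). Ding et al. (2021) and Chang et al. (2026) obtain asymptotically optimal out-of-sample variance under factor models from a consistent estimator of that matrix.

The economic case for a sparse precision matrix is that a firm has few direct counterparties. This is a statement about the economy, whereas the estimators need it to hold for the sample. Lee and Seregina, for example, work with 420 stocks in their daily data and 355 in their monthly data. Two sampled firms are in general conditionally dependent whenever a chain of omitted firms connects them. If a fixed fraction of firms is omitted, these chains can percolate, and the sampled precision matrix is no longer sparse.

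Existing results on latent variables do not cover this situation. Chandrasekaran et al. (2012) require an incoherent low-rank latent effect and a sample size at least proportional to the dimension. Ren and Zhou (2012) allow high dimensions when the latent effect is entrywise small and the precision matrix has controlled $\ell_1$ norm. Anandkumar and Valluvan (2013) allow many hidden nodes on locally tree-like graphs with correlation decay. Vinci et al. (2019) recover edges among observed nodes when the distortion caused by the unobserved ones is small. We know of no published spectral-norm guarantee for a general sparse network with a constant fraction of its nodes hidden.

In this paper we obtain such a guarantee when firms are sampled independently. The only conditions on the network are bounded degree and bounded eigenvalues. The inclusion probabilities are unknown and may differ across firms, and most of the economy may be unobserved.

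The paper makes three contributions. First, we construct an estimator that is consistent in spectral norm with polylogarithmically many periods (Theorems 2 and 3). It combines the two approaches above. It thresholds the residual covariance matrix and then reconstructs the thresholding error from those columns of the precision matrix that remain sparse. Without this correction the error can diverge (Section 5). Second, we derive rates for portfolio weights, risk forecasts and out-of-sample variance (Theorem 4). Third, we show that random omission can force a polynomially slower rate than $T^{-1/2}$, and that our exponent is optimal up to $O(1/\log d)$ for large degree $d$ (Theorem 5).

Several tools are borrowed. The sparse columns are found by the CLIME program of Cai et al. (2011). The reconstruction is a regularized Nyström formula (Williams and Seeger, 2001; see Nakatsukasa and Park, 2023, for indefinite matrices), and its analysis uses ridge leverage sampling (Alaoui and Mahoney, 2015). Wrongly selected columns are controlled with the $\varepsilon$-net argument of Haussler and Welzl (1987). The new step is to show that random omission leaves a computable sketch of the unknown thresholding error, and that this sketch determines the error.

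Section 2 states the portfolio problems and Section 3 introduces the estimator. Section 4 contains the theorems, Section 5 gives an example, and Section 6 concludes. Proofs are in the Appendix.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for vector norms, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. The vectors $e_k$ and $\iota$ are the $k$-th unit vector and the vector of ones. Sets used as subscripts select submatrices, and $\preceq$ is the positive semidefinite order. The positive constants $c,C$ depend only on the constants in the assumptions and may change from line to line.

## 2 Optimal Portfolio Allocation

Let $p$ sampled assets have excess returns with mean $m$, covariance matrix $\Sigma$ and precision matrix $\Theta=\Sigma^{-1}$. Given a matrix $X$ with one or two linearly independent columns and a vector $x\ne0$, consider

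$$\min_w\ w'\Sigma w\quad\text{subject to}\quad X'w=x. \tag{2.1}$$

The solution and its variance are

$$w^*=\Theta X(X'\Theta X)^{-1}x,\qquad \Phi=x'(X'\Theta X)^{-1}x .$$

Problem (2.1) covers three standard allocations. The global minimum-variance (GMV) portfolio has $X=\iota$ and $x=1$. The weight-constrained Markowitz (MWC) portfolio with target return $\mu$ has $X=(\iota,m)$ and $x=(1,\mu)'$. The risk-constrained (MRC) portfolio, which maximizes the Sharpe ratio, has $X=m$ and $x=\mu>0$, up to scale. In the last two cases we treat $m$ as known.

Every feasible $w$ satisfies

$$w'\Sigma w=\Phi+\|\Sigma^{1/2}(w-w^*)\|^2 . \tag{2.2}$$

We evaluate an estimated portfolio $\widehat w$ by its out-of-sample variance ratio $\widehat w'\Sigma\widehat w/\Phi$.

## 3 Anchored Factor Graphical Estimator

The returns of all $N$ firms follow

$$\bar r_t=\bar m+\bar Bf_t+u_t,\qquad t=1,\dots,T, \tag{3.1}$$

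with $K$ latent factors $f_t$. Let $\Gamma=(\gamma_{ij})$ be the covariance matrix of $u_t$ and let $\Omega=\Gamma^{-1}$. The investor observes only the coordinates in a set $O$ of size $p$, which is the same in every period. With $B$ denoting the rows of $\bar B$ in $O$,

$$\Sigma=BB'+\Sigma_\varepsilon,\qquad \Sigma_\varepsilon=\Gamma_{OO},\qquad \Theta_\varepsilon=\Sigma_\varepsilon^{-1}=\Omega_{OO}-\Omega_{OO^c}(\Omega_{O^cO^c})^{-1}\Omega_{O^cO}.$$

Even when $\Omega$ is sparse, the last term can have dense rows and rank of order $N$.

Let $\mathcal N(k)=\{j:\Omega_{jk}\ne0\}$, which contains $k$. Call $k$ *interior* if $\mathcal N(k)\subseteq O$, and let $\mathcal I$ be the set of interior firms. The identity $\Gamma\Omega e_k=e_k$ gives

$$\Theta_\varepsilon e_k=\Omega_{Ok}\qquad\text{for }k\in\mathcal I . \tag{3.2}$$

Thus some columns of $\Theta_\varepsilon$ remain sparse.

Now let $Y$ be the thresholded residual covariance matrix. Its error $Z=\Sigma_\varepsilon-Y$ has rows of small Euclidean norm, but $\|Z\|$ may be large. For an interior firm the vector

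$$Z\Theta_\varepsilon e_k=e_k-Y\Theta_\varepsilon e_k$$

can be estimated. Because the rows of $Z$ are short, its leading singular vectors are spread over many firms, and a random set of such measurements detects all of them. The set $\mathcal I$ is unknown, so we use every firm whose column appears sparse in the data. We call these firms *anchors*.

The procedure takes as inputs $K$ and the constants $d,\kappa,s$ of Section 4.1. Put

$$\ell=\kappa\sqrt{d+1},\qquad c_1=17(d+1)\kappa^2\ell,\qquad c_2=1+\kappa^2\sqrt{d+2}\,(c_1+\ell),$$

and let $c_0$ be a sufficiently large constant.

**Procedure 1.**

1. **(Factor model)** Place each observed asset in a pilot set $O_0$ independently with probability $1/2$, and let $p_0=|O_0|$. Let $R$ be the $p\times T$ matrix of demeaned returns. Let the columns of $\widehat F/\sqrt T$ be the $K$ leading right singular vectors of the rows of $R$ in $O_0$. Set
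$$\widehat B=R\widehat F/T,\qquad S=(R-\widehat B\widehat F')(R-\widehat B\widehat F')'/T,$$
$$\delta=c_0\big(\sqrt{\log p_0/T}+1/\sqrt{p_0}\big),\qquad \lambda=\delta^{1-s/2}\sqrt{\log p_0}.$$

2. **(Thresholding)** Set $Y_{ij}=S_{ij}\mathbf 1\{|S_{ij}|>2\delta\}$.

3. **(Anchors)** For each $k\in O$, minimize $\|a\|_1$ subject to $\|Sa-e_k\|_\infty\le\ell\delta$. If this is feasible, let $\widetilde a_k$ keep the $d+1$ entries of a solution that are largest in absolute value. Declare $k$ an anchor if
$$\|\widetilde a_k\|_1\le\ell\quad\text{and}\quad\|S\widetilde a_k-e_k\|_\infty\le c_1\delta.$$
For each anchor, obtain $a_k$ by setting to zero the entries of $\widetilde a_k$ of size at most $c_2\delta$. Let $A$ and $E$ have columns $a_k$ and $e_k$, as $k$ ranges over the anchors.

4. **(Correction)** With $Q=E-YA$ and $G=A'Q$, compute
$$\widetilde\Sigma_\varepsilon=Y+Q(G'G+\lambda^2I)^{-1}G'Q'. \tag{3.3}$$
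Symmetrize this matrix and clip its eigenvalues to $[1/\kappa,\kappa]$ to obtain $\widehat\Sigma_\varepsilon$.

5. **(Precision matrices)** Set $\widehat\Theta_\varepsilon=\widehat\Sigma_\varepsilon^{-1}$ and $\widehat\Theta=(\widehat B\widehat B'+\widehat\Sigma_\varepsilon)^{-1}$.

The computation consists of $p$ linear programs and standard matrix operations.

To form a portfolio, run Procedure 1 on the first half of the periods and let $\mathcal V$ be the column span of $\widehat\Theta_\varepsilon(X,\widehat B)$. With $S_2$ the sample covariance matrix of returns in the second half, set

$$\widehat w=\arg\min\{w'S_2w:\ w\in\mathcal V,\ X'w=x\},\qquad \widehat\Phi=x'(X'\widehat\Theta X)^{-1}x. \tag{3.4}$$

This problem has dimension at most $K+2$. It removes the factor exposure left by errors in $\widehat B$.

## 4 Asymptotic Properties

### 4.1 Assumptions

The constants $K\ge0$, $d\ge2$, $\kappa>1$, $M\ge1$, $q\in(0,1]$ and $s\in(0,2)$ are fixed.

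**(A.1)** (Factor model) The vectors $f_t\sim N(0,I_K)$ and $u_t\sim N(0,\Gamma)$ are independent of each other and over time. Also, $\|\bar B\|_{\max}\le M$ and $\bar B'\bar B\succeq(N/M)I_K$.

**(A.2)** (Sparse economy) Each row of $\Omega$ has at most $d$ nonzero off-diagonal entries, and the eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$.

**(A.3)** (Random inclusion) The events $\{i\in O\}$ are independent of each other and of the returns. Each has probability at least $q$.

**(A.4)** (Row decay) $\max_i\sum_j|\gamma_{ij}|^s\le M$.

The probabilities in (A.3) may depend on a firm's size, loadings and position in the network. Assumption (A.4) serves only to name an exponent, because it follows from (A.2).

**Proposition 1.** *Let $\theta=(\kappa-1)/(\kappa+1)$. Under (A.2), condition (A.4) holds with a constant $M=M(d,\kappa,s)$ for every $s\in(s_0,2)$, where*

$$s_0=\frac{2\log(d-1)}{\log(d-1)+2\log(1/\theta)}<2 .$$

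Our rates are expressed through

$$\omega=\sqrt{\frac{\log N}{T}}+\frac1{\sqrt N},\qquad \psi=\omega^{1-s/2}\sqrt{\log N}.$$

We let $N,T\to\infty$, and all probability statements are uniform over the models that satisfy the assumptions. Under (A.3), $p$ is of order $N$ with probability tending to one. The condition $\psi\to0$ is equivalent to

$$T/(\log N)^{(4-s)/(2-s)}\to\infty.$$

### 4.2 Convergence in Estimation of Loadings and Residual Covariances

Let $\bar S$ be the $N\times N$ residual covariance matrix obtained by regressing the demeaned returns of *all* firms on $\widehat F$. Only its block $S=\bar S_{OO}$ is observed.

**Theorem 1.** *Suppose that (A.1)–(A.3) hold, $\log N=o(T)$, and $c_0$ is sufficiently large. With probability tending to one, $\|\bar S-\Gamma\|_{\max}\le\delta\le C\omega$. Moreover, $\|\widehat BH-B\|=O_P(\omega\sqrt N)$ for some orthogonal matrix $H$.*

This is the familiar rate of Fan et al. (2013). The pilot set ensures that, after conditioning on everything that determines $\bar S$, firms are still included independently.

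### 4.3 Convergence in Estimation of the Precision Matrix

The next theorem is the main result. It converts entrywise accuracy into spectral accuracy and makes no assumption on the distribution of returns.

**Theorem 2.** *Suppose that (A.2)–(A.4) hold and $N\ge3$. Let $\bar S$ be any nonrandom symmetric matrix, and let $\delta,\lambda>0$ be nonrandom numbers, such that*

$$\|\bar S-\Gamma\|_{\max}\le\delta,\qquad \tfrac12\le\frac{\lambda}{\delta^{1-s/2}\sqrt{\log N}}\le2 .$$

*Apply Steps 2–4 to $S=\bar S_{OO}$. With probability at least $1-C/N$ over $O$,*

$$\|\widehat\Sigma_\varepsilon-\Sigma_\varepsilon\|\le C\,\delta^{1-s/2}\sqrt{\log N}.$$

**Theorem 3.** *Under (A.1)–(A.4), if $\psi\to0$ and $c_0$ is sufficiently large, then*

$$\|\widehat\Sigma_\varepsilon-\Sigma_\varepsilon\|+\|\widehat\Theta_\varepsilon-\Theta_\varepsilon\|+\|\widehat\Theta-\Theta\|=O_P(\psi).$$

By Proposition 1, polylogarithmically many periods therefore suffice for every fixed $d$, $\kappa$ and $q>0$.

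It is useful to compare the rate with that of thresholding. Under (A.4), thresholding has spectral error of order $\omega^{1-s}$ when $s<1$ (Bickel and Levina, 2008; Fan et al., 2013). That exponent is minimax over $\ell_s$ balls (Cai and Zhou, 2012), and the bound gives nothing when $s\ge1$. Under (A.2) and (A.3), Theorem 3 raises the exponent to $1-s/2$ and covers all $s<2$. Up to the factor $\sqrt{\log N}$, the whole matrix is estimated as accurately as thresholding estimates a single row.

### 4.4 Implications for Portfolio Weights and Risk Exposure

**Theorem 4.** *Under the assumptions of Theorem 3, let $(X,x)$ be known and nonrandom given $O$. Suppose that $X'\Theta X\succeq X'X/M$ with probability tending to one. Then the estimators in (3.4) satisfy*

$$\frac{\widehat w'\Sigma\widehat w}{\Phi}=1+O_P(\psi^2),\qquad \frac{\widehat\Phi}{\Phi}=1+O_P(\psi).$$

*For the GMV portfolio, also $\|\widehat w-w^*\|_1=O_P(\psi)$.*

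The condition on $X$ holds, for a suitable $M$, when the angle between its span and that of $B$ is bounded away from zero. For GMV it says that factor risk can be diversified, as in Ding et al. (2021). For MRC, the first conclusion says that the out-of-sample Sharpe ratio is $1-O_P(\psi^2)$ times the maximum.

### 4.5 Optimality of the Rate

With no omitted firms and no factors, a bounded-degree precision matrix can be estimated at rate $\sqrt{\log N/T}$. Random omission can make this rate unattainable.

**Theorem 5.** *Let $q<1$. Take an integer $D$ and a number $\rho\in(0,1/2]$ with $D(1-q)>1$ and $D(\rho/\sqrt D)^s\le1/2$. Suppose that $d\ge2D$, $\kappa\ge(1-\rho)^{-2}$ and $M\ge\max(6,3K)$, and put*

$$\alpha=1-\frac{\log(D(1-q))}{\log(D/\rho^2)}\in(0,1).$$

*There is $c=c(q,D,\rho)>0$ such that the following holds for all large $T$ and all $N\ge T$. For every estimator $\check\Theta$, some model satisfying (A.1)–(A.4) has*

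$$\Pr\big(\|\check\Theta-\Theta\|\ge cT^{-\alpha/2}\big)\ge c .$$

*The same is true for estimators of $\Sigma_\varepsilon$. Moreover, there is an MRC problem satisfying the condition of Theorem 4 in which every feasible rule $\check w$ has $\Pr(\check w'\Sigma\check w/\Phi\ge1+cT^{-\alpha})\ge c$ under some such model.*

To compare the bounds, let $N\ge T$ and $\log N=T^{o(1)}$, so that $\psi=T^{-(1-s/2)/2+o(1)}$. Fix $s$, $q$, $\kappa$ and $M\ge\max(6,3K)$. For large $d$, the choices $D=\lfloor d/2\rfloor$ and $\rho=\sqrt D\,(2D)^{-1/s}$ are admissible and give

$$\alpha=1-\frac s2+\frac s2\cdot\frac{\log(2/(1-q))}{\log(2D)} .$$

Hence $1-s/2$ is the best exponent that holds for all bounded degrees.

If only $d$ and $\kappa$ are prescribed, we can keep $\rho$ fixed, and then $\alpha=O(1/\log d)$. Proposition 1 gives an attainable exponent of the same order. The optimal exponent over networks of degree $d$ is therefore of order $1/\log d$.

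## 5 An Example in Which Thresholding Fails

The correction in (3.3) cannot be dropped. Let $K=0$ and let $H_0=I_3-\frac23\iota\iota'$, which is orthogonal. Arrange firms in layers $0,\dots,L$ of size $3^L$. Let $H_l$ act as $H_0$ on the $l$-th tensor factor of $(\mathbb R^3)^{\otimes L}$, and set

$$u^{(0)}=\eta^{(0)},\qquad u^{(l)}=\tfrac45H_lu^{(l-1)}+\tfrac35\eta^{(l)},$$

where the $\eta^{(l)}$ are independent standard normal vectors. The precision matrix has degree at most $6$. After an orthogonal change of basis in each layer, the model consists of independent stationary AR(1) chains. Hence (A.2) holds with $\kappa=9$.

The covariance between layers $L$ and $0$ is $(4/5)^LH_0^{\otimes L}$. It has $6^L$ entries equal to $(-1)^Lt_L$, where $t_L=(8/15)^L$. All its other entries have size at most $t_L/2$.

Every sufficiently small threshold $\tau$ lies in $[0.51t_L,0.98t_L]$ for some $L$. If the entrywise sampling error is at most $\tau/100$, hard thresholding keeps exactly the largest entries of this block. By Chebyshev's inequality, at least $q^26^L/2$ of them are observed with probability tending to one as $L\to\infty$. Multiplying by constant vectors shows that the thresholded block has norm at least

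$$0.49\,q^2\,(16/15)^L\to\infty .$$

The thresholded matrix thus has diverging error. It is also indefinite, since its two corresponding diagonal blocks are close to the identity. The example uses $o(\tau^{-2})$ firms, so it fits in the economy whenever $\tau\ge N^{-1/2}$ and $\tau\to0$. Theorem 3 applies to it.

## 6 Conclusion

A sparse, well-conditioned network on the whole economy is enough for high-dimensional portfolio choice, even when the investor sees only a random fraction of the firms. The few sparse columns that survive in the sampled precision matrix determine the error made by thresholding the covariance matrix.

The results have limits. The constants deteriorate quickly with $d$, in part because the probability that a firm is interior can be as small as $q^{d+1}$. The tuning constants are theoretical, and we have not studied finite-sample performance. Selection that depends on realized returns is not covered. The exact minimax exponent at a fixed degree remains open.

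## Appendix A: Proofs of the Theorems

We repeatedly use two consequences of (A.2). Each row of $\Omega$ has $\ell_1$ norm at most $\ell$, and each principal submatrix of $\Gamma$ has eigenvalues in $[1/\kappa,\kappa]$. Vectors indexed by $O$ are extended by zero when needed.

### A.1 Proof of Proposition 1

We use the polynomial approximation argument of Demko et al. (1984). Choose $P_L$ of degree $L$ so that $1-zP_L(z)$ is the Chebyshev polynomial of degree $L+1$ on $[1/\kappa,\kappa]$, normalized to equal one at zero. This polynomial is bounded by $2\theta^{L+1}$ on the interval, so

$$\|\Gamma-P_L(\Omega)\|\le2\kappa\theta^{L+1}.$$

There are at most $d(d-1)^L$ firms $j$ at graph distance $L+1$ from $i$, and $P_L(\Omega)_{ij}=0$ for each of them. By Hölder's inequality, their contribution to $\sum_j|\gamma_{ij}|^s$ is at most

$$\big(d(d-1)^L\big)^{1-s/2}\big(2\kappa\theta^{L+1}\big)^s.$$

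This is summable in $L$ when $s>s_0$. Finally, $\gamma_{ii}\le\kappa$, and firms in different connected components are uncorrelated. ∎

### A.2 Proof of Theorem 1

Write the demeaned returns of the economy as $\bar R=\bar BF'+U$, where $F$ is $T\times K$. Let $P$ and $\widehat P$ be the projections onto the column spans of $F$ and $\widehat F$. Both are zero if $K=0$.

Let $B_0$ consist of the rows of $\bar B$ in $O_0$. The matrix $B_0'B_0$ has mean at least $(qN/2M)I$, and its entries have variance $O(N)$. Together with standard Gaussian bounds, this shows that with probability tending to one,

$$p_0\ge cN,\qquad \sigma_K(B_0F')\ge c\sqrt{NT},\qquad \|U\|\le C(\sqrt N+\sqrt T),\qquad \max_i\|e_i'\bar R\|^2\le CT,$$

where $\sigma_K$ is the $K$-th singular value.

The $(K+1)$-th singular value of the pilot returns is at most $\|U\|$. Hence $\|B_0F'(I-\widehat P)\|\le2\|U\|$. Since $P$ and $\widehat P$ have equal rank,

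$$\|\widehat P-P\|=\|P(I-\widehat P)\|\le C(T^{-1/2}+N^{-1/2}).$$

Therefore $\bar S=\bar R(I-\widehat P)\bar R'/T$ differs from $U(I-P)U'/T$ by at most $C\omega$ in each entry.

Given $F$, the matrix $U(I-P)U'$ is Wishart with scale $\Gamma$ and $T-K-1$ degrees of freedom. Bernstein's inequality and a union bound now give $\|\bar S-\Gamma\|_{\max}\le C\omega$ with probability tending to one. Since $cN\le p_0\le N$, the first claim follows for large $c_0$.

Next, $\widehat B=BH_*+U_O\widehat F/T$, where $H_*=F'\widehat F/T$ and $U_O$ consists of the rows of $U$ in $O$. The second term has norm at most $\|U\|/\sqrt T=O_P(\omega\sqrt N)$. Also $H_*H_*'=F'\widehat PF/T=I+O_P(\omega)$. By the polar decomposition, $H_*$ is within $O_P(\omega)$ of an orthogonal matrix. Since $\|B\|\le C\sqrt N$, the second claim follows. ∎

### A.3 Lemmas for Theorem 2

In Lemmas 1–4 we work under the assumptions of Theorem 2, with $\delta\le1$.

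**Lemma 1.** *Every interior firm is an anchor.*

*Proof.* Let $k\in\mathcal I$ and $a^*=\Omega_{Ok}$. By (3.2), $\Sigma_\varepsilon a^*=e_k$. Since $\|a^*\|_1\le\ell$, the vector $a^*$ is feasible in Step 3. A solution $a$ therefore satisfies $\|a\|_1\le\|a^*\|_1\le\ell$.

Put $h=a-a^*$. Then

$$\|h\|_1\le2\|h_{\mathcal N(k)}\|_1\le2\sqrt{d+1}\,\|h\|,\qquad \|\Sigma_\varepsilon h\|_\infty=\|\Sigma_\varepsilon a-e_k\|_\infty\le2\ell\delta .$$

Combining these bounds with $\|h\|^2\le\kappa h'\Sigma_\varepsilon h$ gives $\|h\|_1\le8(d+1)\kappa\ell\delta$.

The vector $\widetilde a_k$ is a best $(d+1)$-sparse approximation to $a$, so $\|\widetilde a_k-a\|_1\le\|h\|_1$. As $\|S\|_{\max}\le2\kappa$,

$$\|S\widetilde a_k-e_k\|_\infty\le\ell\delta+16(d+1)\kappa^2\ell\delta\le c_1\delta .$$

Finally, $\|\widetilde a_k\|_1\le\|a\|_1\le\ell$. ∎

**Lemma 2.** *There are nonrandom sets $\mathcal R(i)$, each of size at most $C\delta^{-s}$, with the following property. Let $k\in J$ and $|J|\le d+2$. Let $a$ be supported on $J$, with $\|(\Gamma a-e_k)_J\|_\infty\le b\delta$. If*

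$$\max\{|a_i|,|(\Gamma a)_i|\}>\big(1+\kappa^2\sqrt{d+2}\,b\big)\delta,$$

*then $k\in\mathcal R(i)$.*

*Proof.* Let $a^\circ=\Gamma_{JJ}^{-1}e_k$, extended by zero. Both $\|a-a^\circ\|$ and $\|\Gamma(a-a^\circ)\|$ are at most $\kappa^2\sqrt{d+2}\,b\delta$. Hence $|a^\circ_i|>\delta$ or $|(\Gamma a^\circ)_i|>\delta$.

By the Cayley–Hamilton theorem, $\Gamma_{JJ}^{-1}$ is a polynomial in $\Gamma_{JJ}$ of degree at most $d+1$, with coefficients bounded in terms of $d$ and $\kappa$. Expanding its powers produces a bounded number of terms. So there is a sequence $i=i_0,i_1,\dots,i_l=k$, with $0\le l\le d+2$, such that

$$\prod_{n=1}^l|\gamma_{i_{n-1}i_n}|\ge c\delta,$$

where $c=c(d,\kappa)$.

Define $\mathcal R(i)$ to be the set of endpoints of all sequences in $\{1,\dots,N\}$ that start at $i$, have length $l\le d+2$ and satisfy this inequality. By (A.4), the $s$-th powers of the products over all sequences of length $l$ starting at $i$ sum to at most $M^l$. Thus $|\mathcal R(i)|\le(c\delta)^{-s}\sum_{l=0}^{d+2}M^l$. ∎

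An anchor need not be interior, and Step 3 checks it only entrywise. The next lemma shows that the anchors are nevertheless jointly accurate in spectral norm.

**Lemma 3.** *With probability at least $1-2/N$, $\|\Sigma_\varepsilon A-E\|\le C\lambda$.*

*Proof.* We first define the event. Consider all sets $\{i:(\Gamma a)_i>t\}$, where $t\in\mathbb R$ and $a$ has at most $d+1$ nonzero entries. For a fixed support, these sets are cut out of $N$ points in $\mathbb R^{d+1}$ by halfspaces. By Sauer's lemma there are at most $(N+1)^{d+2}$ of them. Over all supports there are at most $(N+1)^{2d+3}$, and this family is nonrandom.

If a set of at least $2n$ firms has at most one member in $O$, then one of two fixed disjoint subsets of size $n$ misses $O$. This has probability at most $2e^{-qn}$. Take $n=\lceil(2d+4)q^{-1}\log(N+1)\rceil$. With probability at least $1-2/N$, every set in the family with at most one member in $O$ has fewer than $2n$ elements. We work on this event.

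For an anchor $k$ we have $\|\Sigma_\varepsilon\widetilde a_k-e_k\|_\infty\le(c_1+\ell)\delta$. Apply Lemma 2 to $\widetilde a_k$, with $J=\operatorname{supp}(\widetilde a_k)\cup\{k\}$. By the choice of $c_2$,

$$i\in\operatorname{supp}(a_k)\ \Longrightarrow\ k\in\mathcal R(i). \tag{A1}$$

Put $v_k=\Gamma a_k-e_k\in\mathbb R^N$. Its entries on $O$ have size at most $b\delta$, where $b=c_1+\ell+(d+1)\kappa c_2$. Let

$$t=\big(1+\kappa^2\sqrt{d+2}\,b\big)\delta,\qquad \mathcal D_k=\{i:|(v_k)_i|>t\}.$$

Then $\mathcal D_k$ is disjoint from $O$. It is covered by the two sets $\{i:\pm(\Gamma a_k)_i>t\}$, whose only possible member in $O$ is $k$. Using the event above and applying Lemma 2 to $a_k$, we obtain

$$|\mathcal D_k|\le4n,\qquad i\in\mathcal D_k\ \Longrightarrow\ k\in\mathcal R(i). \tag{A2}$$

Split $v_k=y_k+z_k$, where $z_k$ is the restriction of $v_k$ to $\mathcal D_k$. Let $\Xi$ be the matrix with columns

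$$\Omega y_k=a_k-\Omega e_k-\Omega z_k .$$

The left side shows that the entries of $\Xi$ have size at most $\ell t$. The right side shows that column $k$ is supported on

$$\operatorname{supp}(a_k)\cup\mathcal N(k)\cup\bigcup_{i\in\mathcal D_k}\mathcal N(i).$$

By (A2), each column has at most $C\log N$ nonzero entries. By (A1) and (A2), row $j$ can be nonzero only in columns $k\in\mathcal N(j)\cup\bigcup_{i\in\mathcal N(j)}\mathcal R(i)$. There are at most $C\delta^{-s}$ such columns.

The squared spectral norm is at most the largest absolute row sum times the largest absolute column sum. Hence

$$\|\Xi\|\le C\delta\sqrt{\delta^{-s}\log N}\le C\lambda .$$

Since $z_k$ vanishes on $O$, the matrix $\Sigma_\varepsilon A-E$ consists of the rows of $\Gamma\Xi$ in $O$. Its norm is at most $\kappa\|\Xi\|$. ∎

**Lemma 4.** *Let $\bar Y$ be $\bar S$ thresholded as in Step 2, and let $\bar Z=\Gamma-\bar Y$. With probability at least $1-(d^2+1)/N$,*

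$$\|\bar Zz\|\le C\big(\|(\Omega\bar Zz)_{\mathcal I}\|+\lambda\|z\|\big)\qquad\text{for all }z\in\mathbb R^N .$$

*Proof.* A retained entry has $|\bar Z_{ij}|\le\delta<|\gamma_{ij}|$. A discarded entry has $|\bar Z_{ij}|=|\gamma_{ij}|\le3\delta$. Thus $|\bar Z_{ij}|\le\min(|\gamma_{ij}|,3\delta)$, and (A.4) gives $\sum_j\bar Z_{ij}^2\le M(3\delta)^{2-s}$. The rows $g_k'$ of the nonrandom matrix $\Omega\bar Z$ therefore satisfy

$$\|g_k\|\le\eta:=\ell\sqrt M\,(3\delta)^{1-s/2}.$$

Let $\xi_k=\mathbf 1\{k\in\mathcal I\}$, so that $\mathbb E\xi_k\ge q^{d+1}$. Each set $\mathcal N(k)$ meets at most $d^2$ of the others. We can therefore split the firms into $d^2+1$ classes such that these sets are disjoint within each class. Within a class the $\xi_k$ are independent.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Suppose that independent positive semidefinite $N\times N$ matrices have norms at most $r$ and expectations summing to $I$. Then their sum is at least $I/2$ with probability at least $1-Ne^{-1/(8r)}$.

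Fix a class, and let sums run over it. Put

$$\nu=16\eta^2\log N,\qquad \Psi=\sum_k(\mathbb E\xi_k)g_kg_k'+\nu I.$$

Apply the inequality with $r=\eta^2/\nu$ to the matrices $\xi_k\Psi^{-1/2}g_kg_k'\Psi^{-1/2}$, together with the constant matrix $\nu\Psi^{-1}$ split into equal pieces of norm at most $r$. With probability at least $1-1/N$ we get $\sum_k\xi_kg_kg_k'+\nu I\succeq\Psi/2$, and hence

$$q^{d+1}\sum_kg_kg_k'\preceq2\sum_k\xi_kg_kg_k'+\nu I .$$

Summing over the classes gives

$$q^{d+1}\|\Omega\bar Zz\|^2\le2\|(\Omega\bar Zz)_{\mathcal I}\|^2+(d^2+1)\nu\|z\|^2 .$$

The claim follows because $\|\bar Zz\|\le\kappa\|\Omega\bar Zz\|$ and $\nu\le C\lambda^2$. ∎

The last lemma is deterministic and requires no bound on $\|Z\|$.

**Lemma 5.** *Let $Z$ be symmetric. Suppose that for some $b,\lambda>0$,*

$$\|A\|\le b,\qquad \|Q-ZA\|\le b\lambda,\qquad \|Zz\|\le b\big(\|A'Zz\|+\lambda\|z\|\big)\ \text{ for all }z .$$

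*Then, with $G=A'Q$,*

$$\|Q(G'G+\lambda^2I)^{-1}G'Q'-Z\|\le C(b)\lambda .$$

*Proof.* In this proof constants depend only on $b$. The matrix $W=(ZA,\lambda I)$ has full row rank, and the third hypothesis gives $Z^2\preceq2b^2WW'$. Hence $Z=W(W^+Z)$ with $\|W^+Z\|\le\sqrt2\,b$, where $W^+$ is the pseudoinverse. Let $V$ be the upper block of $W^+Z$. Then $\|Z-ZAV\|\le\sqrt2\,b\lambda$, and so

$$\|V\|\le C,\qquad \|Z-QV\|\le C\lambda . \tag{A3}$$

By symmetry of $Z$, we have $\|Q'-A'Z\|\le b\lambda$. It follows that $Q'=GV+\Delta$ with $\|\Delta\|\le C\lambda$. For $\widehat V=(G'G+\lambda^2I)^{-1}G'Q'$,

$$\widehat V-V=(G'G+\lambda^2I)^{-1}(G'\Delta-\lambda^2V).$$

The singular value decomposition of $G$ gives

$$\|\widehat V-V\|\le\frac{\|\Delta\|}{2\lambda}+\|V\|\le C,\qquad \|G(\widehat V-V)\|\le\|\Delta\|+\frac\lambda2\|V\|\le C\lambda . \tag{A4}$$

Now apply the third hypothesis to $z=Av$. Since $\|G-A'ZA\|\le b^2\lambda$,

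$$\|Qv\|\le b\|Gv\|+C\lambda\|v\|\qquad\text{for every }v.$$

With (A4), this yields $\|Q(\widehat V-V)\|\le C\lambda$. Combining it with (A3) proves the lemma. ∎

### A.4 Proof of Theorem 2

Because of clipping, $\|\widehat\Sigma_\varepsilon-\Sigma_\varepsilon\|\le\kappa$ always holds. We may therefore assume that $\lambda$ is below a small constant, which also gives $\delta\le1$. Work on the events of Lemmas 3 and 4, and let $Z=\Sigma_\varepsilon-Y=\bar Z_{OO}$.

Lemma 3 gives

$$\|Q-ZA\|=\|E-\Sigma_\varepsilon A\|\le C\lambda,\qquad \|A-\Theta_\varepsilon E\|\le C\lambda,\qquad \|A\|\le C .$$

Let $z$ be supported on $O$. For $k\in\mathcal I$, row $k$ of $\Omega$ is supported on $O$, and (3.2) gives $(\Omega\bar Zz)_k=e_k'\Theta_\varepsilon Zz$. Every such $k$ is an anchor by Lemma 1. Hence

$$\|(\Omega\bar Zz)_{\mathcal I}\|\le\|E'\Theta_\varepsilon Zz\|\le\|A'Zz\|+C\lambda\|Zz\| .$$

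Substitute this into Lemma 4 and use $\|Zz\|\le\|\bar Zz\|$. For small $\lambda$ the term containing $\lambda\|Zz\|$ can be absorbed on the left, which leaves

$$\|Zz\|\le C\big(\|A'Zz\|+\lambda\|z\|\big).$$

Lemma 5 now gives $\|\widetilde\Sigma_\varepsilon-\Sigma_\varepsilon\|\le C\lambda$. Symmetrizing does not increase the error. By Weyl's inequality, clipping moves each eigenvalue by at most the current error, so it at most doubles the error. ∎

### A.5 Proof of Theorem 3

Condition on $O_0$ and on the returns of all $N$ firms. This fixes $\bar S$, $\delta$ and $\lambda$. The events $\{i\in O\}$ remain independent. If $q_i$ is the original inclusion probability, the conditional probability is one for $i\in O_0$, and otherwise it is

$$\frac{q_i/2}{1-q_i/2}\ge\frac q2 .$$

By Theorem 1 and $p_0\ge cN$, the hypotheses of Theorem 2 hold with probability tending to one, with $q/2$ in place of $q$. Thus $\|\widehat\Sigma_\varepsilon-\Sigma_\varepsilon\|=O_P(\psi)$. The same rate holds for the inverses, because both matrices have eigenvalues at least $1/\kappa$.

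Put $\Lambda=B/\sqrt N$. Its singular values lie in $[c,C]$ with probability tending to one. The Woodbury identity reads

$$\Theta=\Theta_\varepsilon-\Theta_\varepsilon\Lambda\big(N^{-1}I+\Lambda'\Theta_\varepsilon\Lambda\big)^{-1}\Lambda'\Theta_\varepsilon . \tag{A5}$$

The same formula gives $\widehat\Theta$ in terms of $\widehat\Theta_\varepsilon$ and $\widehat\Lambda=\widehat BH/\sqrt N$. By Theorem 1, $\|\widehat\Lambda-\Lambda\|=O_P(\omega)$. Every factor in (A5), including the inverse, is bounded and is estimated with error $O_P(\psi)$. Hence $\|\widehat\Theta-\Theta\|=O_P(\psi)$. ∎

### A.6 Proof of Theorem 4

Recombining the constraints changes none of $w^*,\widehat w,\Phi,\widehat\Phi$, so we may assume that $X'\Theta X=I$. Then $\|X\|^2\le M$, $w^*=\Theta Xx$ and $\Phi=\|x\|^2$. The claim for $\widehat\Phi$ follows from Theorem 3.

Consider

$$U_1=\widehat\Theta_\varepsilon X-\widehat\Theta_\varepsilon\widehat\Lambda\big(\Lambda'\widehat\Theta_\varepsilon\widehat\Lambda\big)^{-1}\Lambda'\widehat\Theta_\varepsilon X .$$

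The inverse exists and is bounded with probability tending to one. The columns of $U_1$ lie in $\mathcal V$, and $B'U_1=0$. Comparison with (A5) gives $\|U_1-\Theta X\|=O_P(\psi)$. Also,

$$\|B'\Theta X\|=\|(I+B'\Theta_\varepsilon B)^{-1}B'\Theta_\varepsilon X\|=O_P(N^{-1/2}).$$

Therefore

$$\|\Sigma^{1/2}(U_1-\Theta X)\|^2\le\kappa\|U_1-\Theta X\|^2+\|B'\Theta X\|^2=O_P(\psi^2).$$

Let $V$ be a basis matrix of $\mathcal V$ with $V'\Sigma V=I$. The $\Sigma$-orthogonal projection of $\Theta X$ onto $\mathcal V$ is $VV'X$. It satisfies the same bound as $U_1$, and $\|V'X\|\le1$.

Given $O$, the second half of the sample is independent of $V$, which has at most $K+2$ columns. Hence $V'S_2V=I+O_P(T^{-1/2})$. It follows that $\widehat U=V(V'S_2V)^{-1}V'X$ satisfies

$$\|\Sigma^{1/2}(\widehat U-\Theta X)\|=O_P(\psi),\qquad X'\widehat U-I=(\Theta X)'\Sigma(\widehat U-\Theta X)=O_P(\psi).$$

The solution of (3.4) is $\widehat w=\widehat U(X'\widehat U)^{-1}x$. Thus $\|\Sigma^{1/2}(\widehat w-w^*)\|=O_P(\psi)\sqrt\Phi$, and (2.2) gives the variance ratio.

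For GMV, the condition on $X$ gives $p\Phi\le M$. Consequently,

$$\|\widehat w-w^*\|_1\le\sqrt{p\kappa}\,\|\Sigma^{1/2}(\widehat w-w^*)\|=O_P(\psi).\qquad∎$$

### A.7 Proof of Theorem 5

*The models.* Let $\beta=\rho/\sqrt D$, and let $L$ be the least integer with $\beta^{2L}\le1/(4T)$. Take a complete $D$-ary tree of depth $L$ whose root is firm $1$. It has $O(D^L)=o(T)$ nodes, so it uses at most half of the economy when $T$ is large. With independent standard normal shocks $\eta_i$, set

$$u_i=\eta_i+\beta\sum_{j\text{ child of }i}\sigma_ju_j .$$

Here $\sigma_j\in\{-1,1\}$ is unknown if $j$ is a leaf, and $\sigma_j=1$ otherwise. Outside the tree, put $u_i=\eta_i$.

Give each factor unit loadings on its own group of $\lfloor N/(2K)\rfloor$ firms outside the tree, and zero loadings elsewhere. Include the root with probability one and every other firm with probability $q$. Let $\bar m=e_1$, and consider the MRC problem with $X=e_1$ and $x=1$. Assumptions (A.1) and (A.3) hold.

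Write the recursion as $u=Wu+\eta$. The nonzero rows of $W$ have disjoint supports and norm $\rho$, so $\|W\|=\rho$. Hence $\Omega=(I-W)'(I-W)$ has eigenvalues in $[(1-\rho)^2,(1+\rho)^2]$. It links a firm only to its parent, siblings and children, so its degree is at most $2D$. This verifies (A.2).

All idiosyncratic variances are at most $(1-\rho^2)^{-1}\le4/3$. The components $u_i$ and $u_j$ of distinct firms are correlated only if one is an ancestor of the other. At a distance of $l$ generations, their covariance has size at most $\frac43\beta^l$. Therefore

$$\sum_j|\gamma_{ij}|^s\le\frac{16}9\Big(1+\sum_{l\ge1}(D^l+1)\beta^{ls}\Big)<6,$$

which verifies (A.4). Also $\Theta_{11}\ge1/\gamma_{11}\ge3/4$, so the condition of Theorem 4 holds.

*Leaves seen only through the root.* Let $\mathcal L$ be the set of observed leaves all of whose ancestors other than the root are omitted. Let $n_l$ count the nodes at depth $l$ whose whole path below the root is omitted. This is a Galton–Watson process with bounded offspring and mean $g=D(1-q)>1$, so $\mathbb En_l=g^l$ and $\mathbb En_l^2\le Cg^{2l}$.

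Given $n_{L-1}$, the size of $\mathcal L$ is binomial with parameters $Dn_{L-1}$ and $q$. The Paley–Zygmund inequality therefore gives

$$\Pr(|\mathcal L|\ge cg^L)\ge c . \tag{A6}$$

*Testing the signs.* We use Assouad's argument. Give the leaf signs independent uniform priors, and condition on $O$. For $j\in\mathcal L$, the shock $u_j=\eta_j$ enters no other observed return except that of the root.

Given all other observed returns in a period, the root's return is thus normal, with variance $\Phi\in[1,4/3]$. Its mean is $\beta^L\sum_{j\in\mathcal L}\sigma_ju_j$ plus a further term. That term, the variance $\Phi$ and the law of the other observed returns do not depend on the signs in $\mathcal L$. In particular,

$$(\Sigma_\varepsilon)_{1j}=\sigma_j\beta^L,\qquad \Theta_{1j}=-\sigma_j\beta^L/\Phi,\qquad w_j^*=-\sigma_j\beta^L\qquad(j\in\mathcal L). \tag{A7}$$

Flipping one of these signs changes the law of the sample by a Kullback–Leibler divergence of $2T\beta^{2L}/\Phi\le1/2$. By Pinsker's inequality, any guess of $\sigma_j$ is wrong with probability at least $1/4$. Hence any rule gets at least $|\mathcal L|/8$ signs wrong with probability at least $1/7$.

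An estimator of any of the three quantities in (A7) yields guesses through the signs of its entries. Each wrong guess contributes at least $c\beta^{2L}$ to the squared Euclidean error of the first row, or of the weight vector. By (A6), with probability at least $c$ this squared error is at least

$$c\,\beta^{2L}g^L=c\,(\beta^{2L})^{\alpha}\ge c\,T^{-\alpha}.$$

The spectral norm dominates the norm of a row, which gives the two matrix bounds. The portfolio bound follows from (2.2), since $\Sigma\succeq(1+\rho)^{-2}I$ and $\Phi\le4/3$. Each bound holds on average over a prior that does not depend on $O$, and hence for some fixed choice of signs. ∎
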